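\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\I{\mathbb{I}}
\def\F{\mathbb{F}}
\def\A{\mathbb{A}}
\def\cM{\mathcal{M}}
\def\cK{\mathcal{K}}
\def\cS{\mathcal{S}}
\def\cZ{\mathcal{Z}}
\def\imag{\mathrm{i}}
\def\e{\mathsf{e}}
\def\loc{\mathrm{loc}}
\def\Ds{\Delta_\star}
\def\wh{\widehat}
\def\wt{\widetilde}

\begin{document}

\title{Think Locally: Fast Super-Resolution Above the\\ Stability Limit in Any Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of impulses in a fixed dimension $d$ from $N$ noisy Fourier coefficients that fill a symmetric convex aperture of inradius $f_C$. The positions form a union of $r$ sets, each separated by $\Delta/f_C$, so that up to $r$ impulses may be arbitrarily close. We prove that one threshold $\Ds$ governs both stability and computation. For $\Delta<\Ds$, every estimator amplifies the noise, in the worst case, by a factor exponential in $f_C$. For $\Delta>\Ds$, a deterministic algorithm amplifies it by a constant, up to an additive tolerance $\epsilon$, in time $N\,\mathrm{polylog}(N/\epsilon)$. The constants and the power of the logarithm depend on $d$, $r$, $\Delta$, and the shape of the aperture, but not on the number of impulses or their dynamic range.

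We also locate the threshold asymptotically: $\Ds/r\to1$ as $r\to\infty$ in every fixed dimension. For all $r$, it equals $r$ on the line and lies between $r$ and $1.22\,r$ in the plane.
\end{abstract}

\section{Introduction}\label{sec:intro}

An imaging system passes only the frequencies inside its aperture. If the object is a collection of impulses, one may still hope to infer their positions and amplitudes, provided that they are not too crowded. How crowded may they be if computation is free? And how much more room does a fast algorithm need?

Eftekhari and Wakin \cite{EW} met the second question on the line. Their two-phase greedy algorithm is much cheaper than convex relaxation \cite{CFG}, but its analysis asks for a separation of order $\log (f_C)/f_C$, where $f_C$ is the cut-off frequency. They asked whether the logarithm is needed, and they proposed an extension to higher dimensions.

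In higher dimensions, even the first question is open. For a circular aperture in the plane, Chen and Moitra \cite{CM} showed that recovery is unstable below a separation of about $1.15/f_C$, and they gave a polynomial-time algorithm above about $1.53/f_C$. Less is known when impulses come in tight clusters, although this is the case for which super-resolution is most wanted.

This paper answers the second question in every fixed dimension, with or without clusters of bounded size: \emph{any fixed margin above the limit of stable recovery is enough for a nearly linear-time algorithm.} It also answers the first question asymptotically, as the allowed cluster size grows.

\subsection{Our Approach}

Consider the best possible estimator for impulses confined to a box that is about $R$ wavelengths wide, and let $\kappa(R)$ be the factor by which it amplifies noise. If $\kappa(R)$ grows exponentially, no method is stable. Suppose that it does not. We would like to cut the image into boxes of a fixed size and fit each box separately, which is cheap because a box holds a bounded number of impulses.

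The obstacle is that a compactly supported window is not band-limited, so the windowed signal cannot be computed from the data. As in \cite{EW}, we use a window that is exponentially close to a band-limited kernel. The difference, of size $e^{-cR}$, lets unobserved frequencies leak in. In a single pass the leakage must fall below the target accuracy, and this forces $R$ to grow logarithmically. We instead predict the leakage from the current estimate and subtract it. What remains is proportional to the current \emph{error}, so one round of local fits multiplies the error by about $\kappa(R)e^{-cR}$. For a suitable fixed $R$, this factor is below one half. Once the rounds have converged, a greedy search for peaks reads off the impulses.

This argument never uses the value of the threshold. To locate the threshold, we show that a union of many separated sets can be regrouped, apart from a small remainder, into arrays of tiny clusters. A tiny cluster can then be analyzed along one ray of frequencies at a time, where the problem is one-dimensional.

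\subsection{Organization}

Section \ref{sec:setup} states the problem and defines the stability limit. Sections \ref{sec:phase1} and \ref{sec:phase2} present the two phases of the algorithm with their guarantees, Theorems \ref{thm:main} and \ref{thm:peaks}. Section \ref{sec:value} estimates the limit in Theorem \ref{thm:value}. Earlier work is discussed in Section \ref{sec:prior}. The proofs are in Section \ref{sec:theory} and draw on three lemmas collected in Appendix \ref{sec:toolbox}.

\subsection{Contributions}

The first contribution is that stable recovery and fast stable recovery have the same threshold. If any estimator, at any cost, has subexponential noise amplification, then at every larger separation the amplification can be made bounded in nearly linear time. Inside clusters, the resulting errors have the minimax exponents of \cite{BGY}.

The second contribution is an asymptotically sharp density theorem in every dimension. For large $r$, a separation of $(1+o(1))\,r/f_C$ is necessary and sufficient. To leading order, then, no arrangement of impulses is harder than equally spaced impulses on a line.

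These are results about complexity. The local fits use a general decision procedure for polynomial inequalities, the constants may be very large, and we do not claim a practical implementation. We make no claim at the threshold itself, and its exact value for fixed $r$ and $d\ge2$ remains open.

\section{Problem Setup}\label{sec:setup}

Let $f_C$ be a positive integer. We magnify the unit cube by $f_C$, so that the unit of length is the cut-off wavelength. A separation of $\Delta$ below thus means $\Delta/f_C$ on the unit cube. The domain is $\I=[0,f_C)^d$ with wraparound, and measures on $\I$ are identified with periodic measures on $\R^d$. The signal is
\[
x=\sum_{i=1}^K\alpha[i]\cdot\delta_{\tau[i]},\qquad \tau[i]\in\I,\quad\alpha[i]\in\A,
\]
with distinct positions and unknown $K$. The set $\A$ of amplitudes is fixed to be $\mathbb{C}$, $\R$, or $[0,\infty)$.

A set is \emph{$\Delta$-separated} if its points are at Euclidean distance at least $\Delta$ from each other. Let $\cM(r,\Delta)$ be the class of atomic measures on $\R^d$, with amplitudes in $\A$, whose support is a union of $r$ sets that are $\Delta$-separated. This is the Rayleigh regularity of \cite{Donoho,MC}, and $r=1$ is the usual minimum separation. We assume that $x\in\cM(r,\Delta)$.

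The \emph{aperture} $\Omega=-\Omega\subset\R^d$ is a fixed compact convex set of inradius one, such as the unit ball or $[-1,1]^d$. The observed frequencies are $\F=\Omega\cap f_C^{-1}\Z^d$, and there are $N=|\F|=\Theta(f_C^d)$ of them. With $\e_\xi(t)=e^{-\imag2\pi\xi\cdot t}$, the data are
\begin{equation}\label{eq:data}
\wh y[\zeta]=\wh x[\zeta]+\wh n[\zeta],\qquad \zeta\in\F,
\end{equation}
where $\wh x[\zeta]=\int_\I\e_\zeta\,dx$, and likewise for the noise $n(\cdot)\in L_\infty(\I)$. As in \cite{EW}, the noise level is $\eta=\|n\|_{L_\infty}$. Arbitrary errors in the coefficients fit this model: taking $n=f_C^{-d}\sum_{\zeta\in\F}\wh n[\zeta]\e_{-\zeta}$ gives
\begin{equation}\label{eq:noise}
\eta\le Nf_C^{-d}\cdot\max_{\zeta\in\F}|\wh n[\zeta]|.
\end{equation}

\subsection{Notation}

We write $Q_R=[-R,R]^d$ and $m=2r-1$. The norm $\|\phi\|_{C^m(U)}$ is the supremum on $U$ of all partial derivatives of order at most $m$, with $U=\R^d$ by default. For a finite measure or an integrable function on $\R^d$, we set $\wh u(\xi)=\int_{\R^d}\e_\xi\,du$. Integrals are over $\R^d$ unless marked otherwise. Errors are measured by
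\begin{align*}
\|u\|_*&=\sup\Big\{\Big|\int\phi\,du\Big|\,:\,\|\phi\|_{C^m}\le1\Big\},\\
\|u\|_\loc&=\sup\Big\{\Big|\int\phi\,du\Big|\,:\,\|\phi\|_{C^m}\le1,\ \phi\mbox{ is supported in a translate of }Q_1\Big\}.
\end{align*}
For $r=1$, the first is the bounded-Lipschitz form of the Wasserstein distance, and the second is its uniformly local version. Theorem \ref{thm:peaks} converts the second into errors in positions and amplitudes.

Positive constants $C$ and $c$ may change from line to line. They may depend on the fixed parameters $d,\Omega,\A,r,\Delta$, but never on $f_C$, the signal, the noise, or the accuracy $\epsilon$. We put $L=\log_2(N/\epsilon)$.

\subsection{The Stability Limit}

\begin{defn}\label{def:limit}\textbf{[Stability limit]}
For an integer $R\ge1$, let
\[
\kappa_\Delta(R)=\sup\frac{\|\mu-\nu\|_*}{\sup_{\xi\in\Omega}|\wh\mu(\xi)-\wh\nu(\xi)|},
\]
where the outer supremum is over distinct $\mu,\nu\in\cM(r,\Delta)$ supported in $Q_R$. Set
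\[
\Ds=\inf\Big\{\Delta>0\,:\,\liminf_{R\to\infty}\frac{\log\kappa_\Delta(R)}{R}=0\Big\}.
\]
\end{defn}

The denominator is nonzero by analyticity. Note also that $\kappa_\Delta(R)\ge1$ and that it does not increase with $\Delta$. The limit inferior is therefore zero for every $\Delta>\Ds$ and positive for every $\Delta<\Ds$. The definition is generous: it ignores computation, and it accepts any subexponential growth along any sequence of sizes. Its meaning for estimators is recorded next and proved in Section \ref{sec:proof below}.

\begin{prop}\label{prop:below}\textbf{\emph{[Below the limit]}}
Let $0<\Delta<\Ds$. There is $c>0$ such that the following holds for all large $f_C$ and all $\eta>0$ that are small enough in terms of $f_C$. For every estimator $\wh y\mapsto\wt x$, there are a signal $x\in\cM(r,\Delta)$ with $\|\alpha\|_\infty\le1$ and a noise with $\|n\|_{L_\infty}\le\eta$ for which
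\[
\|\wt x-x\|_\loc\ge e^{cf_C}\cdot\eta.
\]
\end{prop}

This is a statement about noise amplification. It does not exclude noise-free uniqueness below $\Ds$, nor guarantees that are nonlinear in $\eta$.

\section{Phase I: Local Fits}\label{sec:phase1}

Let $\Delta>\Ds$. Decreasing $\Delta$ only enlarges the class, so we may take it to be rational. The algorithm has three design parameters, none of which depends on $f_C$: a rational $\gamma\in(0,1]$, a large integer $R$, and a finite set $\Xi$ of rational frequencies with
\begin{equation}\label{eq:margin}
\Xi+Q_{2\gamma}\subset\Omega.
\end{equation}
They are chosen in Section \ref{sec:proof main}. We also need the following objects.

\begin{itemize}
\item A \emph{window} $w$ and a \emph{kernel} $g$, given explicitly in Lemma \ref{lem:window}. The window takes values in $[0,1]$, equals one on $Q_1$, and vanishes outside $Q_R$. The transform $\wh g$ vanishes outside $Q_{2\gamma}$. The two are close:
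\begin{equation}\label{eq:leak}
|\partial^\beta(w-g)(t)|\le 2^{-\gamma R/2}\prod_{l=1}^d\frac1{1+t_l^2},\qquad|\beta|\le m.
\end{equation}
We write $w_{j,\xi}(t)=w(t-j)\,\e_\xi(t-j)$, and likewise $g_{j,\xi}$.

\item A nonnegative $C^m$ spline $\chi$ with rational coefficients, supported in $Q_1$, whose translates by $\Z^d$ sum to one. It does not depend on $R$.

\item The set $\cK\subset\cM(r,\Delta)$ of \emph{local models}. A local model is a sum of $r$ measures, each carried by a $\Delta$-separated subset of $Q_R$ and having amplitudes in $\A$ of modulus at most one.
\end{itemize}

\begin{center}
\fbox{\begin{minipage}{.92\columnwidth}
\textbf{Algorithm I (local fits)}

\medskip
\textbf{Input:} The coefficients $\{\wh y[\zeta]\}_{\zeta\in\F}$ and an accuracy $\epsilon\in(0,\frac12]$.

\textbf{Output:} An atomic measure $\wt x$ on $\I$.

\medskip
Set $x^0=0$. For $k=0,1,\dots,\lceil\log_2(1/\epsilon)\rceil-1$, do the following.
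\begin{enumerate}
\item \emph{Window.} For every $j\in\Z^d\cap\I$ and $\xi\in\Xi$, compute
\[
v_j(\xi)=\int w_{j,\xi}\,dx^k+f_C^{-d}\sum_{\zeta\in\F}\big(\wh y[\zeta]-\wh{x^k}[\zeta]\big)\,\wh g(\xi-\zeta)\,e^{\imag2\pi\zeta\cdot j}.
\]
\item \emph{Fit.} For every such $j$, find $\nu_j\in\cK$ that minimizes $\max_{\xi\in\Xi}|\wh\nu_j(\xi)-v_j(\xi)|$, to accuracy $O(\epsilon)$ (see Lemma \ref{lem:fit}). Extend $j\mapsto\nu_j$ periodically.
\item \emph{Patch.} Set $x^{k+1}=\sum_{j\in\Z^d}(\chi\nu_j)(\cdot-j)$.
\end{enumerate}
Return the last iterate as $\wt x$.
\end{minipage}}
\end{center}

The algorithm needs neither $K$ nor $\eta$. Its guarantee is our main result and is proved in Section \ref{sec:proof main}.

\begin{thm}\label{thm:main}\textbf{\emph{[Performance of Algorithm I]}}
Fix $d$, $\Omega$, $\A$, $r$, and $\Delta>\Ds$. There are design parameters and a constant $C_1$, depending only on these, with the following property. For every $f_C$, every $\epsilon\in(0,\frac12]$, every signal $x\in\cM(r,\Delta)$ with $\|\alpha\|_\infty\le1$, and every noise of level $\eta\le1$, the output of Algorithm I satisfies
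\[
\|\wt x-x\|_\loc\le C_1(\eta+\epsilon).
\]
The output has at most $C_1$ atoms in each unit cube. The algorithm is deterministic, reads $O(L)$ bits of each coefficient, and uses at most $C_1NL^{C_1}$ bit operations.
\end{thm}

\begin{rem}\textbf{[Dynamic range]}
No lower bound on the amplitudes is assumed. Weaker impulses are revealed by decreasing $\epsilon$, which affects the running time only through $L$ and leaves the required separation unchanged.
\end{rem}

\begin{rem}\textbf{[No intermediate growth]}
Apply Theorem \ref{thm:main} to the two indistinguishable inputs built in Section \ref{sec:proof below}, and let $\epsilon\to0$. This gives $\kappa_\Delta(R)=O(R^d)$ for $\Delta>\Ds$. Except possibly at one value of $\Delta$, the growth of $\kappa_\Delta$ is thus either polynomial or at least exponential.
\end{rem}

\section{Phase II: Greedy Selection}\label{sec:phase2}

The measure $\wt x$ may split one impulse into several atoms. However, it is no longer band-limited, so we may filter it with a kernel as narrow as we like and then pick peaks in the manner of \cite{EW}.

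Fix a $C^m$ function $\psi:\R^d\to[0,1]$ that equals one for $|t|\le\frac12$, vanishes for $|t|\ge1$, and is a rational spline in $|t|^2$. Write $\psi_s(t)=\psi(t/s)$.

\begin{center}
\fbox{\begin{minipage}{.92\columnwidth}
\textbf{Algorithm II (greedy selection)}

\medskip
\textbf{Input:} The output $\wt x$ of Algorithm I, a scale $h\in(0,1]$, and a threshold $\lambda>0$.

\textbf{Output:} A list of amplitudes and positions.
\begin{enumerate}
\item At each atom $\rho$ of $\wt x$, compute $z(\rho)=\int\psi_{h/4}(t-\rho)\,d\wt x(t)$. Call $\rho$ a \emph{candidate} if $|z(\rho)|>\lambda$.
\item While candidates remain, take one with the largest $|z(\rho)|$, and report
\[
\wt\alpha=\int\psi_{h/2}(t-\rho)\,d\wt x(t),\qquad
\wt\tau=\rho+\mathrm{Re}\Big[\frac1{\wt\alpha}\int(t-\rho)\,\psi_{h/2}(t-\rho)\,d\wt x(t)\Big].
\]
Then erase all candidates within wraparound distance $h/2$ of $\rho$.
\end{enumerate}
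\end{minipage}}
\end{center}

\begin{thm}\label{thm:peaks}\textbf{\emph{[Performance of Algorithm II]}}
In the setting of Theorem \ref{thm:main}, suppose also that the support of $x$ is $h$-separated, where $h\in(0,1]$. Put
\[
\sigma=C_2\cdot\frac{\eta+\epsilon}{h^{2r-1}},
\]
with a suitable constant $C_2$ that does not depend on $h$, and let $\lambda\ge3\sigma$. Then the reported pairs correspond to distinct impulses of $x$, and every impulse with $|\alpha[i]|\ge2\lambda$ is among them. The pair that corresponds to impulse $i$ satisfies
\[
|\wt\alpha-\alpha[i]|\le C_2\cdot\frac{\eta+\epsilon}{h^{2r-1}},\qquad
|\wt\tau-\tau[i]|\le\frac{3C_2}{|\alpha[i]|}\cdot\frac{\eta+\epsilon}{h^{2r-2}},
\]
with distance measured with wraparound. If $h$ and $\lambda$ are rationals of $O(L)$ bits, Algorithm II uses $NL^{O(1)}$ bit operations.
\end{thm}

The proof is in Section \ref{sec:proof peaks}.

\begin{rem}\textbf{[Rates]}
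The ratio $1/h$ is the super-resolution factor. The exponents $2r-1$ and $2r-2$ are the minimax exponents for a cluster of $r$ impulses on the line under bounded errors in the spectrum \cite{BGY}. Here they are attained in every fixed dimension and for any number of clusters at once. When $r=1$ one may take $h=1$, because $\Ds\ge1$ by the next theorem.
\end{rem}

\section{The Value of the Limit}\label{sec:value}

Let $j_{\nu,1}$ be the first positive zero of the Bessel function $J_\nu$. The following result is proved in Section \ref{sec:proof value}.

\begin{thm}\label{thm:value}\textbf{\emph{[Location of the limit]}}
For all $d$, $\Omega$, and $\A$ as in Section \ref{sec:setup}, the following hold.
\begin{enumerate}
\item[(a)] $r\le\Ds\le r\cdot j_{d/2,1}/\pi$ for every $r$.
\item[(b)] $\Ds/r\to1$ as $r\to\infty$.
\item[(c)] $\Ds\ge2/\sqrt3$ if $r=1$ and $\Omega$ is the unit disk in the plane.
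\end{enumerate}
\end{thm}

The constant $j_{d/2,1}/\pi$ equals $1$, $1.2196\ldots$, and $1.4302\ldots$ for $d=1,2,3$. In particular, $\Ds=r$ on the line. The main assertion is (b). Part (c) uses the example of \cite{CM} and is included for comparison.

\begin{rem}\label{rem:subspace}\textbf{[Subspace methods]}
Methods built on the matrix $[\wh y[\zeta-\zeta']]$, with $\zeta,\zeta'\in\frac12\Omega$, rely on the Vandermonde matrix of the half aperture being well conditioned. Let $\Omega$ be the unit disk and $\Delta<\sqrt2$. The measure with checkerboard signs on $\Delta\Z^2$ has no spectrum in a neighborhood of $\frac12\Omega$. Multiplying it by $w$, as in the proof of (c), gives a vector that this Vandermonde matrix annihilates up to an exponentially small error. For separations between $1.22$ and $1.41$, the premise of those methods therefore fails, while Algorithm I succeeds.
\end{rem}

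\section{Prior Art}\label{sec:prior}

For separated impulses on the line, Moitra \cite{Moitra} proved that $1/f_C$ is the stability threshold and that the matrix pencil method reaches it in polynomial time. Convex relaxation is known to succeed at $2/f_C$ \cite{CFG} and, for large $f_C$, at $1.26/f_C$ \cite{FG}. Sliding matching pursuit \cite{Han} and Gradient-MUSIC \cite{FLL,FL} are nonconvex alternatives with guarantees for well-separated impulses. Sparse Fourier transforms are very fast in any constant dimension \cite{JLS}, but they lose logarithmic factors in the separation.

In the plane, the closest work is that of Chen and Moitra \cite{CM}, described in the introduction. The constant $j_{d/2,1}/\pi$ appears in Hockmann's study of the conditioning of the problem \cite{Hockmann}; see also \cite{HK}. The auxiliary function in our Lemma \ref{lem:two} comes from that work and from sphere packing \cite{CE}, and we do not claim this constant as new for $r=1$. Theorem \ref{thm:main} turns any such bound on $\Ds$, including any future improvement, into a fast algorithm.

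The study of clustered impulses began with Donoho \cite{Donoho}, who worked on a one-dimensional grid and did not give an efficient estimator. Morgenshtern and Cand\`es \cite{MC} showed that linear programming is stable for \emph{positive} impulses on a grid, at separations $1.87\,r/f_C$ on the line and $2.38\,r/f_C$ in the plane with a square aperture. Minimax rates on the line were found in \cite{BGY}, and Prony's method attains them for a fixed number of samples \cite{KDB}. The authors of \cite{FLL} report knowing of no algorithm that provably attains them jointly in bandwidth, separation, and noise. Multivariate Vandermonde matrices with clustered nodes are studied in \cite{KN,Li} under separation conditions with dimension-dependent constants. We know of no earlier result with the sharp constant of Theorem \ref{thm:value}(b) for $d\ge2$.

Several of our tools have precedents. Concentrated kernels and peak picking with erasure are taken from \cite{EW}, with splines in place of prolate functions. Supplying unobserved frequencies from the current estimate goes back to Gerchberg \cite{Gerchberg}, and fitting small windows separately is the principle of filter diagonalization \cite{WN}. For linear operators, stability can be certified at one finite scale \cite{Sun}. Lemma \ref{lem:union} is a version of Kahane's theorem on unions \cite{Kahane}, and Lemma \ref{lem:ingham} follows Ingham's method as presented in \cite{KL}.

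\section{Theory}\label{sec:theory}

Decomposing a test function with the translates of $\chi$ shows that
\begin{equation}\label{eq:partition}
\Big|\int\phi\,du\Big|\le C\,\|u\|_\loc\sum_{j\in\Z^d}\|\phi\|_{C^m(j+Q_1)}
\end{equation}
for every finite or periodic measure $u$.

\subsection{Proof of Proposition \ref{prop:below} (Below the Limit)}\label{sec:proof below}

Let $f_C$ be large and $R=\lfloor f_C/3\rfloor$. Take distinct $\mu,\nu\in\cM(r,\Delta)$ supported in $Q_R$. Multiply both by a positive number so that
\[
Nf_C^{-d}\sup_\Omega|\wh\mu-\wh\nu|=\eta .
\]
If $\eta$ is small, all amplitudes are at most one in modulus. The periodic copies of $Q_R$ are at least $f_C/3$ apart, so the periodizations $x$ and $x'$ of $\mu$ and $\nu$ belong to $\cM(r,\Delta)$. By \eqref{eq:noise}, the noise-free data of $x$ equal the data of $x'$ with some noise of level at most $\eta$. Only $O(R^d)$ translates of $\chi$ meet $Q_R$, and these meet no other copy of it. Hence
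\[
\|\mu-\nu\|_*\le CR^d\,\|x-x'\|_\loc .
\]
Since $\Delta<\Ds$, the pair can be chosen with $\|\mu-\nu\|_*\ge e^{cR}\sup_\Omega|\wh\mu-\wh\nu|$. After decreasing $c$, we obtain $\|x-x'\|_\loc\ge2e^{cf_C}\eta$. An estimator errs by at least half of this distance on one of the two inputs.\qed

\subsection{Proof of Theorem \ref{thm:main} (Phase I)}\label{sec:proof main}

Until $R$ is fixed, constants written $C$ or $C_0$ are independent of $R$, and constants written $C_R$ may depend on it.

\paragraph{Stability in one window.}
Choose $\Delta'\in(\Ds,\Delta)$ and put $\theta=\Delta'/\Delta<1$. Choose a rational $\gamma>0$ with $2\gamma\sqrt d\le1-\theta$. Since $\Omega$ is convex and contains the unit ball,
\[
\theta\Omega+Q_{2\gamma}\subset\theta\Omega+(1-\theta)\Omega=\Omega .
\]
Thus \eqref{eq:margin} holds for any $\Xi\subset\theta\Omega$. Put $\kappa=2\theta^{-m}\kappa_{\Delta'}(R)$, and consider only those $R$ for which $\kappa$ is finite.

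Let $u$ be a difference of two members of $\cK$. Its image under $t\mapsto\theta t$ is a difference of two members of $\cM(r,\Delta')$ supported in $Q_R$, and has Fourier transform $\wh u(\theta\xi)$. Replacing $\phi(t)$ by $\phi(t/\theta)$ multiplies the $C^m$ norm by at most $\theta^{-m}$. Therefore
\[
\|u\|_*\le\frac\kappa2\sup_{\theta\Omega}|\wh u| .
\]
On $\Omega$, the function $\wh u$ is Lipschitz with constant $C_R\|u\|_*$, as is seen by testing $u$ against $t_l\e_\xi(t)$ times a smooth cut-off that equals one on $Q_R$. If $\Xi$ is a sufficiently fine rational net of $\theta\Omega$, it follows that $\sup_{\theta\Omega}|\wh u|\le\max_\Xi|\wh u|+\|u\|_*/\kappa$. Consequently,
\begin{equation}\label{eq:local}
\|\mu-\nu\|_*\le\kappa\cdot\max_{\xi\in\Xi}|\wh\mu(\xi)-\wh\nu(\xi)|,\qquad\mu,\nu\in\cK .
\end{equation}

\paragraph{One round.}
Let $E_k=\|x-x^k\|_\loc$. Let $x_j$ be the measure obtained by translating $x$ by $-j$ and multiplying by $w$. Since $0\le w\le1$, we have $x_j\in\cK$. Moreover, $\wh x_j(\xi)=\int w_{j,\xi}\,dx$.

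The periodization of $g_{j,\xi}$ is continuous by \eqref{eq:leak} and has finitely many nonzero Fourier coefficients. For every periodic measure $u$, we therefore have
\[
\int g_{j,\xi}\,du=f_C^{-d}\sum_{\zeta\in f_C^{-1}\Z^d}\wh u[\zeta]\,\wh g(\xi-\zeta)\,e^{\imag2\pi\zeta\cdot j}.
\]
When $\xi\in\Xi$, only $\zeta\in\F$ contribute, by \eqref{eq:margin}. Applying this identity to $u=x-x^k+n\,dt$ gives
\begin{equation}\label{eq:key}
\wh x_j(\xi)-v_j(\xi)=\int(w_{j,\xi}-g_{j,\xi})\,d(x-x^k)-\int g_{j,\xi}(t)\,n(t)\,dt .
\end{equation}
The leakage $w-g$ acts here only on the current error. By \eqref{eq:leak} and \eqref{eq:partition},
\[
\max_{\xi\in\Xi}|\wh x_j(\xi)-v_j(\xi)|\le C\,2^{-\gamma R/2}E_k+C_R\,\eta .
\]
Because $x_j$ competes in Step 2, the misfit of $\nu_j$ obeys the same bound, up to $C_R\,\epsilon$. The triangle inequality and \eqref{eq:local} now yield
\begin{equation}\label{eq:fit}
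\|x_j-\nu_j\|_*\le C\kappa\,2^{-\gamma R/2}E_k+C_R(\eta+\epsilon).
\end{equation}
Computing $v_j$ only to accuracy $\epsilon$, and rounding $\nu_j$ as in Lemma \ref{lem:fit}, changes nothing in \eqref{eq:fit} except $C_R$.

Since $\chi w=\chi$, we have $x=\sum_j(\chi x_j)(\cdot-j)$, and so
\[
x-x^{k+1}=\sum_{j\in\Z^d}\big(\chi\cdot(x_j-\nu_j)\big)(\cdot-j).
\]
A translate of $Q_1$ meets at most $5^d$ of these terms. Hence $E_{k+1}\le C\max_j\|x_j-\nu_j\|_*$, that is,
\[
E_{k+1}\le C_0\,\kappa_{\Delta'}(R)\,2^{-\gamma R/2}\,E_k+C_R(\eta+\epsilon).
\]

\paragraph{Choice of $R$.}
Because $\Delta'>\Ds$, there are arbitrarily large $R$ with
\[
C_0\,\kappa_{\Delta'}(R)\,2^{-\gamma R/2}\le\tfrac12 .
\]
Fix one that is large enough for Lemma \ref{lem:window}, together with its net $\Xi$. Then $E_k\le2^{-k}E_0+2C_R(\eta+\epsilon)$. Also $E_0=\|x\|_\loc\le C$, since a translate of $Q_1$ holds a bounded number of impulses. This proves the error bound. From here on, $R$ is a constant.

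\paragraph{Cost.}
Each round builds $x^{k+1}$ afresh from the outputs of Lemma \ref{lem:fit}. Every iterate thus has $O(1)$ atoms per unit cube, with bounded amplitudes and $O(L)$ bits per atom. Steps 2 and 3, and the integrals in Step 1, cost $L^{O(1)}$ for each of the $f_C^d$ values of $j$.

To compute $\wh{x^k}$ on $\F$, write each position as $j+s$ with $j\in\Z^d$ and $s\in[0,1)^d$. As $\zeta$ and $s$ are bounded, $\e_\zeta(s)$ agrees with its Taylor polynomial of degree $O(L)$ to within any fixed power of $\epsilon/N$. Each monomial contributes one discrete Fourier transform of size $f_C^d$. For each $\xi\in\Xi$, the sums over $\zeta$ in Step 1 form one more such transform. A fast Fourier transform with $O(L)$-bit arithmetic evaluates each of these to the required accuracy in $NL^{O(1)}$ bit operations. There are $O(L)$ rounds, which completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:peaks} (Phase II)}\label{sec:proof peaks}

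For $s\le1$, we have $\|\psi_s\|_{C^m}\le Cs^{-m}$ and $\|t_l\psi_s\|_{C^m}\le Cs^{1-m}$. By Theorem \ref{thm:main}, we can choose $C_2$ so that, for every $\rho\in\R^d$ and $s\in\{h/8,h/4,h/2\}$,
\begin{equation}\label{eq:moments}
\Big|\int\psi_s(t-\rho)\,d(\wt x-x)\Big|\le\sigma,\qquad
\Big|\int(t-\rho)\,\psi_s(t-\rho)\,d(\wt x-x)\Big|\le h\sigma .
\end{equation}

Let $\rho$ be a candidate. By \eqref{eq:moments}, there is an impulse with $|\tau[i]-\rho|<h/4$. It is unique by separation, and $|\alpha[i]|>\lambda-\sigma\ge2\sigma$. Two candidates of the same impulse are less than $h/2$ apart, while candidates of different impulses are more than $h/2$ apart. The algorithm therefore reports exactly one pair for each impulse that has a candidate.

Suppose that $|\alpha[i]|\ge2\lambda$. Then \eqref{eq:moments}, with $s=h/8$ and center $\tau[i]$, shows that $\wt x$ has an atom $\rho$ within $h/8$ of $\tau[i]$. There $|z(\rho)|\ge|\alpha[i]|-\sigma>\lambda$, so impulse $i$ has a candidate.

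Finally, let $\rho$ be the selected candidate of impulse $i$. The function $\psi_{h/2}(\cdot-\rho)$ equals one at $\tau[i]$ and vanishes at all other impulses. Hence $|\wt\alpha-\alpha[i]|\le\sigma$ and $|\wt\alpha|\ge|\alpha[i]|/2$. The second bound in \eqref{eq:moments} gives
\[
|\wt\alpha|\cdot|\wt\tau-\tau[i]|\le h\sigma+|\alpha[i]-\wt\alpha|\cdot|\tau[i]-\rho|\le\tfrac54h\sigma ,
\]
so that $|\wt\tau-\tau[i]|\le3h\sigma/|\alpha[i]|$, as claimed. The candidates are sorted once, and each integral or erasure involves $O(1)$ atoms in neighboring unit cubes. This gives the stated cost.\qed

\subsection{Proof of Theorem \ref{thm:value} (Location of the Limit)}\label{sec:proof value}

\subsubsection*{Lower bounds}

Let $\Delta<r$ and $a=\Delta/(2r)<\frac12$. Since $\Omega$ is symmetric and convex with inradius one, there is a unit vector $v$ with $|\xi\cdot v|\le1$ on $\Omega$. Consider
\[
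u=2^{-R}\sum_{l=0}^R(-1)^l\binom Rl\delta_{lav}.
\]
Its positive and negative parts lie on progressions of step $\Delta/r$ inside $Q_R$, so both belong to $\cM(r,\Delta)$. On $\Omega$, we have $|\wh u(\xi)|=|\sin(\pi a\,\xi\cdot v)|^R\le\sin^R(\pi a)$. Testing against $\cos(\pi\,t\cdot v/a)$ gives $\|u\|_*\ge c$. Thus $\kappa_\Delta(R)$ grows exponentially, and $\Ds\ge r$.

For (c), let $\Lambda$ be a hexagonal lattice with minimum distance $\Delta<2/\sqrt3$. The nonzero vectors of its dual lattice have length at least $2/(\sqrt3\Delta)>1$. Let $\mu$ and $\nu$ be the counting measures of $\Lambda$ and of a different coset of $\Lambda$. If $\gamma$ is small, Poisson summation gives $\int g\,\e_\xi\,d(\mu-\nu)=0$ for $|\xi|\le1$, because the contributions of the zero frequency cancel. By \eqref{eq:leak}, the measure $u=w\mu-w\nu$ then satisfies $|\wh u|\le C2^{-\gamma R/2}$ on $\Omega$. It has an isolated unit atom at the origin, so $\|u\|_*\ge c$. This proves (c).

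\subsubsection*{The extrapolation radius}

For the upper bounds we allow complex amplitudes. Given a finite measure $u$, write $S_u(b)=\sup_{|\xi|\le b}|\wh u(\xi)|$.

Let $\cZ$ be a family of finite subsets of $\R^d$. Its \emph{extrapolation radius} $b(\cZ)$ is the infimum of all $b>0$ with the following property. For every $B$, there is $C$ such that
\begin{equation}\label{eq:extrap}
S_u(B)\le R^C\,S_u(b)
\end{equation}
whenever $R\ge2$ and $u$ is carried by a set $Z\in\cZ$ with $Z\subset Q_R$. In the rest of this section, constants may depend on the families and on $b$ and $B$, but not on $R$ or $u$. Dilating all sets by a factor $s$ divides $b(\cZ)$ by $s$.

Let $\cS_q$ be the family of unions of $q$ finite $1$-separated sets. We claim that
\begin{equation}\label{eq:reduce}
\Ds\le b(\cS_{2r}).
\end{equation}
Indeed, let $\Delta>b(\cS_{2r})$, and let $u=\mu-\nu$ be as in Definition \ref{def:limit}. Lemma \ref{lem:smooth} with $q=2r$ gives $\|u\|_*\le CR^dS_u(B_0)$. After dilation, \eqref{eq:extrap} gives $S_u(B_0)\le R^CS_u(1)$. Since $\Omega$ contains the unit ball, $\kappa_\Delta(R)$ grows at most polynomially, which proves \eqref{eq:reduce}.

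We estimate $b(\cS_q)$ with the help of four lemmas.

\begin{lem}\label{lem:union}
If every member of $\cZ$ is the union of a member of $\cZ_1$ and a member of $\cZ_2$, then $b(\cZ)\le b(\cZ_1)+b(\cZ_2)$.
\end{lem}

\begin{proof}
Take $b_i>b(\cZ_i)$, $s>0$, and any $B$. Let $u$ be carried by $Z_1\cup Z_2\subset Q_R$, with $Z_i\in\cZ_i$. Suppose that $b_1+b_2+2s\le|\xi|\le B$. Write $\xi=\xi_1+\xi_2$, where each $\xi_i$ is a positive multiple of $\xi$ and $|\xi_i|\ge b_i+s$.

For measures on $Z_i$, evaluation of the Fourier transform at $\xi_i$ is a functional of norm at most $R^C$ with respect to the supremum over $|\zeta|\le b_i$. By the Hahn--Banach and Riesz theorems, there is a measure $\omega_i$ on that ball, of total variation at most $R^C$, such that $F_i=\int\e_\zeta\,d\omega_i(\zeta)$ agrees with $\e_{\xi_i}$ on $Z_i$. The product $(\e_{\xi_1}-F_1)(\e_{\xi_2}-F_2)$ vanishes on $Z_1\cup Z_2$. On that set, therefore,
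\[
\e_\xi=\e_{\xi_1}F_2+F_1\e_{\xi_2}-F_1F_2 .
\]
All frequencies on the right have length at most $|\xi|-s$. Integrating against $u$, we find that
\[
S_u(\varrho)\le3R^{2C}S_u(\varrho-s),\qquad b_1+b_2+3s\le\varrho\le B .
\]
At most $B/s$ applications give \eqref{eq:extrap} with $b=b_1+b_2+3s$.
\end{proof}

\begin{lem}\label{lem:ingham}
Let $\cZ\subset\cS_q$ for some $q$. Let $\varphi\in H^1(\R^d)$ be nonzero, radial, and compactly supported. Suppose that
\begin{equation}\label{eq:ingham}
\|\nabla(\varphi*u)\|_{L_2}\le2\pi b_0\,\|\varphi*u\|_{L_2}
\end{equation}
for every $u$ carried by a member of $\cZ$. Then $b(\cZ)\le b_0$.
\end{lem}

\begin{proof}
Let $b>b_0$. By \eqref{eq:ingham} and Plancherel's identity, the region $|\xi|>b$ carries at most a fraction $(b_0/b)^2$ of $\int|\wh\varphi\,\wh u|^2$. Hence
\begin{equation}\label{eq:energy}
\int|\wh\varphi\,\wh u|^2\le C\,S_u(b)^2 .
\end{equation}
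We may assume that $B$ exceeds the constant $B_0$ of Lemma \ref{lem:smooth}. Applied to $\phi=t_l\e_\xi$, that lemma gives $|\nabla\wh u(\xi)|\le CR^{d+1}S_u(B)$ for $|\xi|\le B+1$. So $|\wh u|\ge S_u(B)/2$ on some ball of radius $\varrho=cR^{-d-1}$ contained in $\{|\xi|\le B+1\}$.

Now $\wh\varphi(\xi)=\Phi(|\xi|)$ for a nonzero entire function $\Phi$. It has finitely many zeros in $[0,B+1]$, each of finite order. Our ball contains a ball of radius $c\varrho$ on which $|\xi|$ stays at distance at least $c\varrho$ from these zeros, and there $|\wh\varphi|\ge c\varrho^C$. The left side of \eqref{eq:energy} is therefore at least $R^{-C}S_u(B)^2$.
\end{proof}

\begin{lem}\label{lem:two}
$b(\cS_2)\le j_{d/2,1}/\pi$.
\end{lem}

\begin{proof}
Put $k=2j_{d/2,1}$ and $J(s)=s^{1-d/2}J_{d/2-1}(ks)$. Then $J(|t|)$ is annihilated by $\nabla^2+k^2$, and $J'(s)=-ks^{1-d/2}J_{d/2}(ks)$. So $J$ decreases strictly on $[0,\frac12]$ and $J'(\frac12)=0$. Also $J(\frac12)<0$, because $j_{d/2-1,1}<j_{d/2,1}$.

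Let $U$ be the open ball of radius $\frac12$ about the origin, and let $\varphi(t)=(J(|t|)-J(\frac12))\,1_U(t)$. This function is nonnegative and $C^1$, and $(\nabla^2+k^2)\varphi=c\,1_U$ with $c>0$. With $\Psi=1_U*\varphi$, integration by parts gives
\begin{equation}\label{eq:form}
k^2\|\varphi*u\|_{L_2}^2-\|\nabla(\varphi*u)\|_{L_2}^2=c\iint\Psi(s-t)\,du(s)\,d\overline u(t).
\end{equation}
The function $\Psi$ is even and nonnegative, and it vanishes for $|t|\ge1$. If $Y$ is $1$-separated, the translates of $U$ by its points are disjoint, so that
\begin{equation}\label{eq:packing}
\sum_{t\in Y}\Psi(s-t)\le\int\varphi=\Psi(0),\qquad s\in\R^d .
\end{equation}
Write $u=\sum_{s\in X}a_s\delta_s+\sum_{t\in Y}a'_t\delta_t$, where $X$ and $Y$ are $1$-separated. The double integral in \eqref{eq:form} equals
\[
\Psi(0)\Big(\sum_s|a_s|^2+\sum_t|a'_t|^2\Big)+2\,\mathrm{Re}\sum_{s,t}a_s\overline{a'_t}\,\Psi(s-t).
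\]
This is nonnegative, by $2|a_sa'_t|\le|a_s|^2+|a'_t|^2$ and by \eqref{eq:packing} for both $X$ and $Y$. Lemma \ref{lem:ingham} applies with $b_0=k/(2\pi)$.
\end{proof}

Lemmas \ref{lem:union} and \ref{lem:two} give $b(\cS_{2r})\le r\,j_{d/2,1}/\pi$. By \eqref{eq:reduce}, this completes the proof of (a).

\subsubsection*{Tiny clusters}

Let $\mathcal C_{p,\delta}\subset\cS_p$ be the family of finite sets that split into clusters of at most $p$ points and of diameter at most $\delta$, with different clusters at distance at least one. For such sets, the dimension costs only an additive term.

\begin{lem}\label{lem:cluster}
Let $d$ be odd. For every $p\ge1$, there is $\delta_p>0$ such that $b(\mathcal C_{p,\delta_p})\le(p+d)/2$.
\end{lem}

\begin{proof}
Write $d=2a+1$, $\ell=p+a$, and $b_0=(p+d)/2>\ell/2$.

We begin on the line. Let $G(s)=\cos^\ell(\pi s)$ for $|s|\le\frac12$, and $G(s)=0$ otherwise. Then $G\in H^\ell(\R)$. The derivatives $G^{(a)},\dots,G^{(a+p-1)}$ belong to $H^1(\R)$, and their Fourier transforms show that they are linearly independent. On $[-\frac12,\frac12]$, any $F$ in their span is a combination of the orthonormal functions $e^{\imag\pi ls}$, with $l=-\ell,-\ell+2,\dots,\ell$. Hence $\|F'\|_{L_2}\le\pi\ell\,\|F\|_{L_2}$. The Hermitian form
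\[
D(F)=4\pi^2b_0^2\,\|F\|_{L_2}^2-\|F'\|_{L_2}^2
\]
is therefore positive definite on this span.

Let $s_0,\dots,s_{p-1}\in[-\delta,\delta]$ be distinct. The translates $G^{(a)}(\cdot-s_i)$ have the same span as the divided differences of $s\mapsto G^{(a)}(\cdot-s)$ at $s_0,\dots,s_i$, for $0\le i<p$. By the Hermite--Genocchi formula, the $i$th divided difference is $(-1)^iG^{(a+i)}/i!$ convolved with a probability measure on $[-\delta,\delta]$. As $\delta\to0$, it tends to $(-1)^iG^{(a+i)}/i!$ in $H^1$, uniformly in the points. So there is $\delta_p>0$ for which $D$ remains positive definite on the span of the translates. With $\Phi=\wh G$, Plancherel's identity turns this into
\begin{equation}\label{eq:ray}
\int_\R(b_0^2-s^2)\,s^{2a}\,\Phi(s)^2\,|\wh v(s)|^2\,ds\ge0
\end{equation}
for every measure $v$ with at most $p$ atoms, all in $[-\delta_p,\delta_p]$.

We now pass to $\R^d$. Define $\varphi$ by $\wh\varphi(\xi)=\Phi(|\xi|)$. Then $\varphi\in H^1(\R^d)$, because $a+1\le\ell$. The function $\Phi$ is even and entire, with $|\Phi(z)|\le e^{\pi|\mathrm{Im}\,z|}$. So $\wh\varphi$ extends to the entire function $\Phi(\sqrt{z\cdot z})$ on $\mathbb{C}^d$, and $|\mathrm{Im}\sqrt{z\cdot z}|\le|\mathrm{Im}\,z|$. By the Paley--Wiener theorem, $\varphi$ is supported in the closed ball of radius $\frac12$.

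Let $u$ be carried by one cluster, translated so as to contain the origin. For a unit vector $\vartheta$, the function $s\mapsto\wh u(s\vartheta)$ is the Fourier transform of the projection of $u$ onto that direction. This projection has at most $p$ atoms, all in $[-\delta_p,\delta_p]$. Since $2a=d-1$, integrating \eqref{eq:ray} over $\vartheta$ gives
\[
\int_{\R^d}(b_0^2-|\xi|^2)\,|\wh\varphi(\xi)\,\wh u(\xi)|^2\,d\xi\ge0,
\]
which is \eqref{eq:ingham}. For different clusters, the supports of the functions $\varphi*u$ meet only in null sets. The squared norms in \eqref{eq:ingham} thus add over the clusters, and Lemma \ref{lem:ingham} applies.
\end{proof}

\subsubsection*{Regrouping}

By (a) and \eqref{eq:reduce}, part (b) will follow once we show that
\begin{equation}\label{eq:goal}
\limsup_{q\to\infty}\frac{b(\cS_q)}q\le\frac12 .
\end{equation}
Embedding $\R^d$ in $\R^{d+1}$ changes neither distances nor $S_u$, so we may assume that $d$ is odd. Fix an integer $p\ge1$, a number $\delta\in(0,1)$ with $\delta/(1-\delta)\le\delta_p$, and integers $M\ge\sqrt d/\delta$ and $T\ge2$. Since $b(\cS_q)$ is nondecreasing in $q$, we may also assume that $T$ divides $q$.

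Let $Z=X_1\cup\dots\cup X_q$, where the $X_i$ are disjoint and $1$-separated. For $s\in\{0,\dots,T-1\}$, the \emph{blocks of shift $s$} are the cubes
\[
(s,\dots,s)+Tj+[0,T-1)^d,\qquad j\in\Z^d .
\]
Blocks of the same shift are at distance at least one from each other. Assign $q/T$ of the sets $X_i$ to each shift. Call a point of $X_i$ \emph{covered} if it lies in a block of the shift assigned to $X_i$.

\emph{Covered points.} Divide each block into half-open cubes of side $1/M$, called cells. Their diameter is at most $\delta<1$, so a cell holds at most one point of each $X_i$. The \emph{pattern} of $X_i$ in a block is the set of cells that it meets. There are at most $P=2^{(TM)^d}$ patterns.

In each block of shift $s$, sort the $q/T$ sets assigned to $s$ into groups of at most $p$ sets with a common pattern. At most $q/(Tp)+P$ groups are needed. Within the block, the points of one group form clusters, one for each cell of the pattern, with at most $p$ points each. Two such clusters are at distance at least $1-\delta$. To see this, take $t\in X_i$ in the first and $t'$ in the second. The set $X_i$ also has a point in the cell of $t'$, and that point is at distance at least one from $t$.

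Number the groups in each block. For each shift and each number, unite over all blocks of that shift the points of the group with that number. Each resulting set belongs to $\mathcal C_{p,\delta_p}$ after dilation by $1/(1-\delta)$. The covered points are thus a union of at most $q/p+TP$ such sets.

\emph{Uncovered points.} A point lies outside all blocks of shift $s$ exactly when the integer part of one of its coordinates is congruent to $s-1$ modulo $T$. Within a ball of radius one, this can happen for at most $3d$ values of $s$. By comparing volumes, each $X_i$ has at most $3^d$ points in the ball. So the ball contains at most $3^{d+1}dq/T$ uncovered points. Greedy coloring then splits the uncovered points into at most this many $1$-separated sets.

Lemmas \ref{lem:union} and \ref{lem:cluster} now give
\[
b(\cS_q)\le\Big(\frac qp+TP\Big)\frac{p+d}{2(1-\delta)}+\frac{3^{d+1}d\,q}{T}\,b(\cS_1),
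\]
where $b(\cS_1)\le b(\cS_2)$ is finite by Lemma \ref{lem:two}. Divide by $q$ and let $q\to\infty$. Then let $T\to\infty$, $\delta\to0$, and $p\to\infty$, in this order. This proves \eqref{eq:goal} and completes the proof of Theorem \ref{thm:value}.\qed

\appendix

\section{Toolbox}\label{sec:toolbox}

The first lemma supplies the window and the kernel of Section \ref{sec:phase1}.

\begin{lem}\label{lem:window}
Let $\gamma\in(0,1]$ be rational. For every sufficiently large integer $R$, there are a $C^m$ spline $w:\R^d\to[0,1]$, equal to one on $Q_1$ and to zero outside $Q_R$, and a function $g$ with $\wh g$ supported in $Q_{2\gamma}$, such that \eqref{eq:leak} holds. For fixed $R$ and $\gamma$, both $w$ and $\wh g$ can be evaluated to $L$ bits in time $L^{O(1)}$.
\end{lem}

\begin{proof}
Constants here may depend on $\gamma$ but not on $R$. Let $\ell=\lfloor\gamma R/2\rfloor$, and assume that $\ell\ge m+4$. Let $W$ be the indicator of $[-R/2,R/2]$ convolved $\ell$ times with the uniform density on $[-\frac1{2\gamma},\frac1{2\gamma}]$. Then $0\le W\le1$, $W=1$ on $[-R/4,R/4]$, and $W=0$ outside $[-R,R]$. For $k\le m$, the derivative $W^{(k)}$ is continuous and bounded by $(2\gamma)^k$, so that $(1+t^2)|W^{(k)}(t)|\le CR^2$. Moreover,
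\[
\wh W(\xi)=\frac{\sin(\pi R\xi)}{\pi\xi}\left(\frac{\sin(\pi\xi/\gamma)}{\pi\xi/\gamma}\right)^{\ell}.
\]
Fix an even rational $C^2$ spline $H$ that equals one on $[-\gamma,\gamma]$ and vanishes outside $[-2\gamma,2\gamma]$. Define $V$ by $\wh V=(1-H)\wh W$. Then $\wh V$ vanishes on $[-\gamma,\gamma]$. Elsewhere, it and its first two derivatives are bounded by $CR^3(\pi|\xi|/\gamma)^{2-\ell}$. Fourier inversion with two integrations by parts gives
\[
(1+t^2)\,|V^{(k)}(t)|\le CR^3\pi^{-\ell},\qquad k\le m .
\]
Set $w(t)=\prod_lW(t_l)$ and $g(t)=\prod_l(W-V)(t_l)$, so that $\wh g(\xi)=\prod_lH(\xi_l)\wh W(\xi_l)$. Every term in the expansion of $w-g$ contains a factor $V$. Hence \eqref{eq:leak} holds with $CR^{3d}\pi^{-\ell}$ in place of $2^{-\gamma R/2}$, and the former is smaller for large $R$. The last claim follows from the explicit formulas.
\end{proof}

The second lemma carries out Step 2 of Algorithm I. It uses the following consequence of \cite[Theorem 1.1]{Renegar}. Consider a system of a fixed number of polynomial inequalities with integer coefficients, in a fixed number of real variables. Whether it has a solution can be decided in a number of bit operations that is polynomial in the degree and in the bit length of the coefficients.

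\begin{lem}\label{lem:fit}
Fix $R$, $\Xi$, and a rational $\Delta$. Let $v\in\mathbb{C}^\Xi$ have entries of $O(L)$ bits. In $L^{O(1)}$ bit operations, one can compute a measure $\nu'$, with $O(1)$ atoms of $O(L)$ bits each, such that some $\nu\in\cK$ satisfies
\[
\|\nu'-\nu\|_*=O(\epsilon),\qquad
\max_\Xi|\wh\nu-v|\le\inf_{\mu\in\cK}\max_\Xi|\wh\mu-v|+O(\epsilon).
\]
The amplitudes of $\nu'$ are bounded by a constant.
\end{lem}

\begin{proof}
A $\Delta$-separated subset of $Q_R$ has $O(1)$ points. We try all possible sizes of the $r$ subsets and keep the best result. For given sizes, the positions and amplitudes form a real vector of fixed dimension. It ranges over a compact set that is described by a fixed system of polynomial inequalities with rational coefficients.

On this set, Taylor expansion approximates each $\wh\nu(\xi)$ within $\epsilon$ by a polynomial $P_\xi$ of degree $O(L)$, with rational real and imaginary coefficients of $L^{O(1)}$ bits. For a number $s$ and a box, both specified with $O(L)$ bits, we can thus decide in time $L^{O(1)}$ whether the box contains an admissible vector with $|P_\xi-v(\xi)|^2\le s^2$ for all $\xi\in\Xi$.

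Bisection finds a feasible $s$ within $\epsilon$ of the least one. Keeping this $s$, we bisect each coordinate in turn, always retaining a feasible half, until the box has sides at most $\epsilon$. Let $\nu$ correspond to a feasible vector in the final box, and let $\nu'$ correspond to its center. The amplitudes are bounded and $m\ge1$, so $\|\nu'-\nu\|_*=O(\epsilon)$.
\end{proof}

The last lemma shows that a fixed, large band always controls the error norm. Its interpolation step is a simple form of Kergin's \cite{Kergin}.

\begin{lem}\label{lem:smooth}
For $q\ge1$ and $\Delta>0$, there are constants $B_0$ and $C$ with the following property. If $R\ge1$ and $u$ is carried by a union of $q$ subsets of $Q_R$ that are $\Delta$-separated, then every $\phi\in C^{q-1}$ satisfies
\[
\Big|\int\phi\,du\Big|\le CR^d\,\|\phi\|_{C^{q-1}(Q_{R+\Delta})}\cdot\sup_{|\xi|\le B_0}|\wh u(\xi)| .
\]
\end{lem}

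\begin{proof}
Let $U_z$ be the closed ball of radius $\Delta/3$ about $z$. We first claim that, at any $q$ or fewer points of $U_z$, the function $\phi$ agrees with a polynomial in $t-z$ of degree less than $q$ whose coefficients are at most $C\|\phi\|_{C^{q-1}(U_z)}$. For $q=1$, take a constant. For $q>1$, let $s$ be one of the points and write
\[
\phi(t)=\phi(s)+\sum_{l=1}^d(t_l-s_l)\,\phi_l(t),\qquad
\phi_l(t)=\int_0^1\partial_l\phi\big(s+a(t-s)\big)\,da .
\]
Then $\|\phi_l\|_{C^{q-2}(U_z)}\le\|\phi\|_{C^{q-1}(U_z)}$. Interpolating each $\phi_l$ at the remaining points proves the claim by induction.

Choose a smooth function $\vartheta$ supported in $U_0$ whose translates by some lattice sum to one. Below, $z$ ranges over this lattice. Let
\[
A=\max_{z}\max_{|\beta|<q}\Big|\int\vartheta(t-z)\,(t-z)^\beta\,du(t)\Big| .
\]
Each $U_z$ holds at most $q$ atoms of $u$. The claim therefore gives
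\begin{equation}\label{eq:kergin}
\Big|\int\phi\,du\Big|\le C'A\sum_z\|\phi\|_{C^{q-1}(U_z)},
\end{equation}
where the sum may be restricted to the $O(R^d)$ balls that meet $Q_R$.

Functions with compactly supported Fourier transform are dense in the Schwartz space. So there are $B_0$ and Schwartz functions $\phi_\beta$, with spectrum in $\{|\xi|\le B_0\}$, such that
\[
C'\sum_z\|\vartheta\,t^\beta-\phi_\beta\|_{C^{q-1}(U_z)}\le\tfrac12,\qquad|\beta|<q .
\]
Applying \eqref{eq:kergin} to the lattice translates of $\vartheta\,t^\beta-\phi_\beta$ yields
\[
A\le\max_{|\beta|<q}\|\wh\phi_\beta\|_{L_1}\cdot\sup_{|\xi|\le B_0}|\wh u(\xi)|+\frac A2 .
\]
Since $A$ is finite, $A\le C\sup_{|\xi|\le B_0}|\wh u(\xi)|$. Substituting this into \eqref{eq:kergin} proves the lemma.
\end{proof}

\end{document}
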